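\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Imp}{\mathrm{Imp}}

\begin{document}

\title{Horn versus full first-order for stable 2-transitive templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A first-order expansion of the rational affine line is known to be trivial, or Horn, or able to define all first-order relations primitive positively. We ask which other geometries can occur on the Horn side of such a dichotomy. We answer this for all infinite stable structures with a 2-transitive automorphism group, without assuming $\omega$-categoricity. If such a template is not trivial, then it primitive positively defines all relations of the pure set, or it has the same constraint satisfaction problem (CSP) as a template defined by possibly infinite conjunctions of Horn clauses over one of three geometries: a pure set, an affine space over a division ring, or a projective space over the two-element field.

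If every first-order relation is existential positive definable from the template and $\neq$, this gives a dichotomy between finite Horn definitions and full first-order expressive power. If the signature is finite and the group has finitely many orbits on triples, then the CSP is in P or NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, the last statement fails without the assumption on triples, and it fails without stability.
\end{abstract}

\section{Introduction}

In a constraint satisfaction problem one has to assign values to variables subject to constraints taken from the relations of a fixed structure, the \emph{template}. Over a finite template this problem is in P or NP-complete~\cite{Bulatov,Zhuk}. Over infinite templates there is no such dichotomy unless $\mathrm P=\mathrm{NP}$~\cite{BG}, and most classifications treat one $\omega$-categorical base structure at a time. Bodirsky, Jonsson and von Oertzen~\cite{BJO} left the $\omega$-categorical setting and classified the first-order expansions of $(\mathbb Q;+)$ and of $(\mathbb Q;x-y+z)$. Each expansion is trivial, or is defined by Horn clauses over linear equations, or primitive positively defines all first-order relations. Further classes of numeric languages containing addition were classified in~\cite{JT,BMMM}.

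The affine half of~\cite{BJO} rests on a lemma that mentions no arithmetic. For a non-trivial template with a 2-transitive automorphism group, it says that either a certain NP-hard relation is definable, or disequalities that can be satisfied separately can be satisfied together. The same paper closes with the observation that its structures are strongly minimal. These two facts suggest reversing the problem. Instead of fixing a geometry and classifying the languages over it, we ask:
\begin{quote}
\emph{Which geometries can occur on the Horn side of the dichotomy? Is the affine space of~\cite{BJO} one example among many, or is it forced?}
\end{quote}
One cannot answer by going through a list of base structures, since even the strongly minimal ones are unclassified~\cite{Hrushovski}.

We answer the question for all infinite \emph{stable} templates with a 2-transitive automorphism group. Stable structures include the strongly minimal and the uncountably categorical ones, and everything interpretable in an algebraically closed field or in a module. We show that only three kinds of geometry occur: pure sets, affine spaces over division rings, and projective spaces over $\mathbb F_2$. More precisely, such a template is trivial, or defines the hard relation, or has the same CSP as a template given by possibly infinite conjunctions of Horn clauses over one of these geometries (Theorem~\ref{thm:main}). No algebraic operation is assumed to be present. The vector space and its division ring are constructed from the constraints.

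This has two consequences. First, suppose that every first-order relation is existential positive definable from the template and $\neq$, as is the case for the affine templates of~\cite{BJO}. Then a non-trivial template either primitive positively defines all its first-order relations, or carries one of the three geometries and has finite Horn definitions over it (Theorem~\ref{thm:full}). Second, if the signature is finite and the automorphism group has finitely many orbits on triples, then the CSP is in P or NP-hard (Corollary~\ref{cor:dich}). This covers all stable 3-transitive templates, and all finite languages of constructible, projectively invariant relations on a complex projective space. We also show that, unless $\mathrm P=\mathrm{NP}$, neither stability nor the assumption on triples can be omitted from this complexity dichotomy.

Stability has been studied in constraint satisfaction before, for $\omega$-categorical templates. Bodor~\cite{Bodor} proved a dichotomy in the monadically stable case, and Bodirsky, Bradley-Williams, Hrushovski and Spiess~\cite{BBHS} found stable $\omega$-categorical templates with undecidable CSPs. In model theory, the closest results are those of Givant and Palyutin on categorical Horn classes~\cite{Givant,Palyutin} (see also~\cite{Kearnes}) and the work on superstable Horn theories in~\cite{ZPS}. They assume that the class of all models is closed under products, which we cannot assume. We borrow two ideas from that area: that conjugate definable sets should be disjoint or essentially equal, and the term condition. The use of germs of definable maps to build a group comes from geometric stability theory~\cite{Pillay}.

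Section~\ref{sec:prelim} fixes terminology and states the results that we import. Section~\ref{sec:tract} treats the complexity of Horn templates. The classification is proved in Section~\ref{sec:main}, the counterexamples are in Section~\ref{sec:limits}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\Gamma$ is a relational structure with an infinite domain $D$. Its signature may be infinite, except in statements about complexity. A \emph{primitive positive} (pp) formula is an existentially quantified conjunction of atomic formulas, with equality allowed. An \emph{existential positive} formula is a finite disjunction of pp-formulas. The problem $\CSP(\Gamma)$ is to decide whether a given pp-sentence holds in $\Gamma$. Adding finitely many pp-definable relations to $\Gamma$ changes this problem only up to polynomial-time reductions.

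We say that $\Gamma$ has \emph{few binary relations} if every pp-definable binary relation is one of $\emptyset$, $=$, $\neq$ and $D^2$. This holds whenever $\Aut(\Gamma)$ is 2-transitive. Let
\[S_D=\{(x,y,z)\in D^3 \mid y\neq z\wedge(x=y\vee x=z)\}.\]
References to~\cite{BJO} use the numbering of its arXiv version.

\begin{theorem}[{\cite{BK}; see \cite[Theorem 2.2 and Corollary 2.3]{BJO}}]\label{thm:SD}
If $S_D$ is pp-definable in $\Gamma$, then so is every relation that is first-order definable in $(D;=)$, and $\CSP(\Gamma)$ is NP-hard.
\end{theorem}

\begin{lemma}[{\cite[Lemma 5.3]{BJO}}]\label{lem:BJO}
Suppose that $\Gamma$ has few binary relations, that $\neq$ is pp-definable, and that $S_D$ is not. If $\phi$ is a pp-formula and both $\phi\wedge x\neq y$ and $\phi\wedge u\neq v$ are satisfiable in $\Gamma$, then so is $\phi\wedge x\neq y\wedge u\neq v$.
\end{lemma}

The structure $\Gamma$ is \emph{stable} if no formula has the order property in its theory. We use the following equivalent form~\cite[Theorem 8.2.3]{TZ}: there is no formula $\phi(x,\bar y)$ with a \emph{binary tree}. This means a system of parameters $\bar b_\eta$, $\eta\in\{0,1\}^{<\omega}$, in an elementary extension such that for every $\sigma\in\{0,1\}^\omega$ the set of conditions ``$\phi(x,\bar b_{\sigma|n})$ holds if and only if $\sigma(n)=0$'', $n<\omega$, is consistent.

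\subsection*{Geometries}
By a \emph{geometry} we mean one of the following infinite sets, together with a notion of \emph{equation}.
\begin{itemize}
\item A \emph{pure set}. The equations are $x=y$.
\item An \emph{affine space}, that is, a left vector space $V$ over a division ring $K$. The equations are $\sum_i\lambda_ix_i=0$ with $\lambda_i\in K$ and $\sum_i\lambda_i=0$.
\item A \emph{binary projective space} $V\setminus\{0\}$, where $V$ is a vector space over $\mathbb F_2$. The equations are $\sum_i\lambda_ix_i=0$ with $\lambda_i\in\mathbb F_2$.
\end{itemize}
A \emph{Horn clause} has the form $\varepsilon_1\wedge\dots\wedge\varepsilon_m\to\varepsilon_0$, where $m\geq0$, the $\varepsilon_i$ with $i\geq1$ are equations, and $\varepsilon_0$ is an equation or $\bot$. A structure on a geometry is a \emph{weak Horn structure} if $\neq$ and all equations are pp-definable in it, and each of its relations is defined by a possibly infinite conjunction of Horn clauses. It is a \emph{Horn structure} if the conjunctions can be chosen finite.

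The \emph{basic relations} of an affine space are $y'-x'=\lambda(y-x)$ for $\lambda\in K$. The basic relation of a binary projective space is $x+y=z$, and a pure set has none. For each equation $\varepsilon(\bar x)$ there is a \emph{test formula} $\chi_\varepsilon(\bar x,w,w')$, primitive positive in the basic relations, with the following property:
\begin{quote}
for every $\bar x$ the formula has a solution, and each solution satisfies $w=w'$ if and only if $\varepsilon(\bar x)$ holds.
\end{quote}
For $x_i=x_j$ take $w=x_i\wedge w'=x_j$. For $\sum_{i=1}^n\lambda_ix_i=0$, assert that there are points $w=w_0,w_1,\dots,w_n=w'$ with $w_i-w_{i-1}=\lambda_i(x_i-x_1)$ in the affine case, and with $w_i-w_{i-1}=\lambda_ix_i$ in the projective case. In the projective case, any $w$ outside the span of $\bar x$ gives a solution. In particular, all equations are pp-definable from the basic relations.

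\subsection*{Example}
Each geometry, with $\neq$ and its basic relations, is a stable Horn structure with a 2-transitive automorphism group. So all three kinds of geometry, and all division rings, are represented among the templates that we consider.

\subsection*{Universal domains}
Since $\Gamma$ need not be $\omega$-categorical, we replace the usual core of a template by a structure from positive model theory. Fix an uncountable regular cardinal $\kappa$ larger than the signature, and call a set or tuple \emph{small} if it has size less than $\kappa$. Two tuples are \emph{conjugate} (over $A$) if an automorphism (fixing $A$ pointwise) maps one to the other.

\begin{theorem}[{\cite{BY}; see \cite[Section 2]{DGK}}]\label{thm:ud}
There is a structure $\Omega$ in the signature of $\Gamma$ with the following properties.
\begin{enumerate}
\item[(U1)] $\Omega$ and $\Gamma$ satisfy the same pp-sentences.
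\item[(U2)] A small set of pp-formulas with parameters from $\Omega$ is satisfiable in $\Omega$ if all its finite subsets are.
\item[(U3)] If a pp-formula $\phi(\bar x)$ is false of $\bar a$ in $\Omega$, then some pp-formula $\psi(\bar x)$ is true of $\bar a$ and is such that $\phi\wedge\psi$ is unsatisfiable.
\item[(U4)] Small tuples that satisfy the same pp-formulas are conjugate.
\end{enumerate}
\end{theorem}

Here $\Omega$ is the monster model of the theory consisting of the negations of the pp-sentences that fail in $\Gamma$. This theory has the joint continuation property required in~\cite{DGK}, since any two of its models map homomorphically to an elementary extension of $\Gamma$. We call $\Omega$ a \emph{universal domain} for $\Gamma$, and we use the same letter for its underlying set.

We note two consequences. By (U3) and (U4), if every pp-formula true of a small tuple $\bar a$ is true of $\bar b$, then $\bar a$ and $\bar b$ are conjugate. By (U1) and compactness there is a homomorphism from $\Omega$ to an elementary extension $\Gamma^*$ of $\Gamma$, and by (U3) it also preserves the negations of pp-formulas. So we regard $\Omega$ as a substructure of $\Gamma^*$ in which pp-formulas have the same truth values as in $\Gamma^*$. In particular, pp-formulas that are equivalent in $\Gamma$ are equivalent in $\Omega$.

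\section{Tractability}\label{sec:tract}

For a finite subset $F$ of a division ring $K$, let $\Imp(K,F)$ be the following problem. The input is a finite system of equations of the form $\sum_i\lambda_i(x_i-y_i)=0$ with all $\lambda_i\in F$, and one more such equation. The question is whether the system implies this equation. The algorithm below is the propagation algorithm of~\cite[Section 3]{BJO}.

\begin{proposition}\label{prop:tract}
Let $\Delta$ be a Horn structure with a finite signature. If its geometry is a pure set, a binary projective space, or an affine space over a finite field, then $\CSP(\Delta)$ is in P. If its geometry is an affine space over an arbitrary division ring $K$, then $\CSP(\Delta)$ is polynomial-time Turing equivalent to $\Imp(K,F)$ for some finite $F\subseteq K$.
\end{proposition}

\begin{proof}
Replace the constraints by their Horn clauses. In the projective case, add the clause $x=0\to\bot$ for each variable $x$, and work in $V$. Start with the empty system $U$. As long as there is an unused clause all of whose premises follow from $U$, add its conclusion to $U$, and reject if this conclusion is $\bot$. Otherwise accept.

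Rejection is clearly correct. Suppose that the algorithm accepts. Every unused clause has a premise that does not follow from $U$. Express all variables in terms of the free variables of $U$, so that these premises become finitely many non-trivial equations. Choose values for the free variables one after another. Each equation excludes one value for the last variable that occurs in it, and the domain is infinite. So there is a solution of $U$ that violates all these premises, and it satisfies all clauses.

The implication tests take polynomial time over a pure set or a finite field. In the affine case they are instances of $\Imp(K,F)$, where $F$ consists of $1$ and the coefficients in the Horn definitions. Conversely, a system together with the negation of an equation can be written in polynomial time as a pp-sentence over $\Delta$, using $\neq$ and chains of basic relations as in the test formulas.
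\end{proof}

\section{Stable Templates with Few Binary Relations}\label{sec:main}

In this section $\Gamma$ is stable and has few binary relations. After disposing of the trivial and the hard case, we show that any two infinite definable subsets of the universal domain intersect (Section~\ref{sec:min}). We then construct an abelian group (Section~\ref{sec:group}) and a division ring acting on it (Section~\ref{sec:eq}). The classification follows in Section~\ref{sec:class}.

\subsection{Definability of Disequality}

\begin{lemma}\label{lem:neq}
If $\neq$ is not pp-definable in $\Gamma$, then every non-empty relation of $\Gamma$ contains all constant tuples.
\end{lemma}

\begin{proof}
Let $R$ be a non-empty pp-definable relation of arity $k$. If $k\geq2$, then some tuple of $R$ has equal first and second entries, since otherwise the projection to these entries would be $\neq$. So $R(x_2,x_2,x_3,\dots,x_k)$ is satisfiable. By induction on $k$, the relation $R$ contains a constant tuple. Now $R(x,\dots,x)\wedge x=y$ defines a non-empty subset of the equality relation, hence all of it.
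\end{proof}

\emph{From here to the end of Section~\ref{sec:eq} we assume that $\neq$ is pp-definable in $\Gamma$ and that $S_D$ is not.} Fix a universal domain $\Omega$. As $\Omega\subseteq\Gamma^*$, it also has few binary relations, and the pp-definition of $\neq$ remains correct in it. It is infinite by (U1), and $\Aut(\Omega)$ is 2-transitive by (U4).

\emph{Definable} will mean pp-definable in $\Omega$ with parameters. A subset of $\Omega$ is \emph{closed} if it is the intersection of a small number of definable sets.

\begin{lemma}\label{lem:indep}
Let $\pi$ be a small satisfiable set of pp-formulas with parameters from $\Omega$, and let $\mathcal D$ be a small set of disequalities between variables. If $\pi\cup\{d\}$ is satisfiable for every $d\in\mathcal D$, then $\pi\cup\mathcal D$ is satisfiable.
\end{lemma}

\begin{proof}
Suppose first that there are no parameters. By (U2) and (U1) we may assume that $\pi$ and $\mathcal D$ are finite, and work in $\Gamma$. Fix $d_1\in\mathcal D$. By Lemma~\ref{lem:BJO}, the set $\pi\cup\{d_1,d\}$ is satisfiable for every $d\in\mathcal D$. Since $d_1$ is a pp-formula, we can add it to $\pi$ and use induction on $|\mathcal D|$.

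In general, replace the parameters $\bar a$ by new variables, and add all pp-formulas true of $\bar a$. The first case gives a solution in which the new variables take a value conjugate to $\bar a$. Apply an automorphism that moves this value to $\bar a$.
\end{proof}

\begin{corollary}\label{cor:two}
A closed set with at least two elements is infinite, and is not small.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:indep} to countably many variables ranging over the set, with all disequalities between them. This shows that the set is infinite. By (U2), it then has an element outside any given small set.
\end{proof}

\subsection{Minimal Sets}\label{sec:min}

An infinite closed set is \emph{minimal} if any two of its infinite closed subsets intersect. Their intersection is then infinite, since we can remove finitely many points from one of them using $\neq$. The next lemma is the only place where we use stability.

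\begin{lemma}\label{lem:exmin}
There is a minimal set.
\end{lemma}

\begin{proof}
Say that a pp-formula $\phi(x,\bar y)$ \emph{splits} $P\subseteq\Omega$ if, for some $\bar b$, both $P\cap\phi(\Omega,\bar b)$ and $P\setminus\phi(\Omega,\bar b)$ contain infinite closed sets. Every infinite closed set has an infinite closed subset that is not split by $\phi$. Otherwise we could split repeatedly and obtain a binary tree for $\phi$ in $\Gamma^*$. Also, if $\phi$ does not split a set, then it splits none of its subsets.

Enumerate the pp-formulas $\phi(x,\bar y)$, and build a decreasing chain of infinite closed sets, dealing with one formula at each step. At limit steps take the intersection, which is closed and, by (U2), infinite. We obtain an infinite closed set $P$ that is split by no formula.

Suppose that $Q,Q'\subseteq P$ are disjoint infinite closed sets. By (U2), some definable set contains $Q$ and is disjoint from $Q'$. Its defining formula splits $P$, a contradiction.
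\end{proof}

\begin{proposition}\label{prop:min}
The set $\Omega$ is minimal.
\end{proposition}

\begin{proof}
Take a minimal set defined by $\pi(x,\bar a)$, where $\pi$ is a small set of pp-formulas. Let $q(\bar z)$ consist of the pp-formulas true of $\bar a$. The solutions of $q$ are the conjugates of $\bar a$. Let $\mathcal P$ be the collection of sets defined by $\pi(x,\bar a')$ for these conjugates $\bar a'$. All of them are minimal. By 2-transitivity, any two points lie in a common member of $\mathcal P$.

\emph{Claim. If $P_1,P_2\in\mathcal P$ have a common point $c$, then $P_1\cap P_2$ is infinite.}

Consider the following conditions on $\bar z,x,x',y,y'$:
\[q(\bar z),\quad \pi(x,\bar z),\ \pi(x',\bar z),\ \pi(y,\bar z),\ \pi(y',\bar z),\quad x,x'\in P_1,\quad y,y'\in P_2.\]
They can be satisfied with $x\neq x'$: let $\bar z$ be the parameter of $P_1$, and put $y=y'=c$. Symmetrically, they can be satisfied with $y\neq y'$. By Lemma~\ref{lem:indep}, some $P\in\mathcal P$ meets each of $P_1$ and $P_2$ in at least two points. These two intersections are infinite by Corollary~\ref{cor:two}. As $P$ is minimal, $P\cap P_1\cap P_2$ is infinite. This proves the claim.

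Now let $Q_1,Q_2$ be infinite closed sets. For $i=1,2$, choose $P_i\in\mathcal P$ containing two points of $Q_i$, so that $P_i\cap Q_i$ is infinite. Choose $P\in\mathcal P$ containing a point of $P_1$ and a point of $P_2$. By the claim, $P\cap P_i$ is infinite. By the minimality of $P_i$, so is $P\cap Q_i$. By the minimality of $P$, the sets $Q_1$ and $Q_2$ intersect.
\end{proof}

For a small set $A$, let $\cl(A)$ be the set of all $b$ such that $\{b\}$ is definable with parameters from $A$. This set is small. A tuple $(x_1,\dots,x_n)$ is \emph{independent} if $x_i\notin\cl(x_1,\dots,x_{i-1})$ for all $i$. By 2-transitivity, $\cl(\emptyset)=\emptyset$ and $\cl(x)=\{x\}$.

\begin{lemma}\label{lem:cl}
Let $A$ be small.
\begin{enumerate}
\item An element outside $\cl(A)$ lies in every infinite set definable over $A$. Any two such elements are conjugate over $A$. In particular, all independent $n$-tuples are conjugate.
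\item If $b\notin\cl(A)$ and $c\notin\cl(A,b)$, then $b\notin\cl(A,c)$. In particular, permutations of independent tuples are independent.
\item Every definable partial function $\Omega\to\Omega$ is constant or injective.
\item If $y\in\cl(\bar x)$, then $y=t(\bar x)$ for a partial function $t$ that is pp-definable without parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $b\notin\cl(A)$. By Corollary~\ref{cor:two}, every set that is definable over $A$ and contains $b$ is infinite. If $b$ is not in a set $X$ definable over $A$, then by (U3) one of these infinite sets is disjoint from $X$. So $X$ is finite by Proposition~\ref{prop:min}. Hence all elements outside $\cl(A)$ satisfy the same pp-formulas over $A$, and (U4) applies.

(2) Choose $b'\notin\cl(A,b)$ and $c'\notin\cl(A,b,b')$. By (1), the pairs $(b,c)$, $(b,c')$ and $(b',c')$ are conjugate over $A$. If $b$ were the unique solution of a formula $\phi(x,c)$ over $A$, then both $b$ and $b'$ would be the unique solution of $\phi(x,c')$.

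(3) Suppose that $h$ takes a value $d$ twice and is not constant. By Corollary~\ref{cor:two}, both $h^{-1}(d)$ and the range of $h$ are infinite. So the definable sets $\{x\mid h(x)=d\}$ and $\{x\mid \exists y\,(h(x)=y\wedge y\neq d)\}$ are infinite and disjoint, contradicting Proposition~\ref{prop:min}.

(4) Let $y$ be the unique solution of $\phi(\bar x,\cdot)$. The pp-formula saying that $\phi(\bar z,\cdot)$ has two distinct solutions is false of $\bar x$. Let $\psi(\bar z)$ be given by (U3), and define $t$ by $\phi\wedge\psi$.
\end{proof}

\subsection{Definability of a Group}\label{sec:group}

A \emph{map} is a definable injective partial function $\Omega\to\Omega$ with infinite domain. By Proposition~\ref{prop:min}, inverses and compositions of maps are maps. Two maps have the same \emph{germ} if they agree on infinitely many points; by Corollary~\ref{cor:two}, two points suffice. By Proposition~\ref{prop:min} again, this is an equivalence relation, and the germs $[f]$ form a group under composition.

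A \emph{family} is a pp-formula $s(\bar z,x,y)$ without parameters such that each $s(\bar b,x,y)$ defines either the empty set or the graph of a map $s_{\bar b}$. These maps are the \emph{members} of $s$. Automorphisms of $\Omega$ permute the members of a family. For families $r$ and $s$, the maps $s_{\bar b}^{-1}$ form a family $s^{-1}$, and the maps $r_{\bar c}\circ s_{\bar b}$ form a family $r\circ s$.

Every map is a member of a family. Indeed, let $\phi(\bar b,x,y)$ define it. As in Lemma~\ref{lem:cl}(4), we can add pp-conditions on $\bar z$ that are true of $\bar b$ and force $\phi(\bar z,x,y)$ to define an injective partial function. Then we add the pp-condition that the domain has at least two elements.

The following form of the term condition is the main tool of this subsection.

\begin{lemma}\label{lem:tc}
Two members of the same family that agree at one point have the same germ.
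\end{lemma}

\begin{proof}
Suppose that $s_{\bar b}(u)=s_{\bar c}(u)$, but the germs differ. Then there is a point $w\neq u$ at which both maps are defined and take different values. Consider the formula
\[\bigwedge_{i=1}^4\bigl(s(\bar z,x_i,y_i)\wedge s(\bar z',x_i,y_i')\bigr)\ \wedge\ y_1=y_1'\ \wedge\ y_2=y_2'.\]
Taking $\bar z=\bar z'=\bar b$ and $(x_1,x_2,x_3,x_4)=(u,w,u,w)$ gives a solution with $x_1\neq x_2$ and $x_3\neq x_4$. Taking $\bar z=\bar b$, $\bar z'=\bar c$ and $(x_1,x_2,x_3,x_4)=(u,u,w,w)$ gives a solution with $y_3\neq y_3'$ and $y_4\neq y_4'$.

By Lemma~\ref{lem:indep}, some solution satisfies all four disequalities. It yields two maps that agree at two points and take different values at two points. The set where they agree and the set where they take different values are definable, hence both infinite. This contradicts Proposition~\ref{prop:min}.
\end{proof}

Call a family \emph{unital} if one of its members has the identity germ. Let $V$ be the set of germs of members of unital families. If $s$ and $s'$ are unital and $r$ is any family with a member, then $s\circ s'$, $s^{-1}$, $r\circ s\circ r^{-1}$ and $r^{-1}\circ r$ are unital. Hence $V$ is a normal subgroup of the group of germs, and the germs of two members of one family lie in the same coset of $V$.

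\begin{lemma}\label{lem:nontriv}
If some tuple of distinct elements is not independent, then $V\neq\{1\}$.
\end{lemma}

\begin{proof}
Choose an independent tuple $\bar x=(x_1,\dots,x_n)$ and $y\in\cl(\bar x)\setminus\{x_1,\dots,x_n\}$, with $n$ minimal. Then $n\geq2$. Write $y=t(\bar x)$ as in Lemma~\ref{lem:cl}(4). For each $i$, fix all arguments of $t$ but the $i$-th at their values in $\bar x$. The resulting partial function is not constant, for otherwise $y$ would lie in the closure of the other entries. So it is injective, and it is a map.

Choose $x_1'\notin\cl(\bar x)$. The maps $f=t(x_1,x_2,\dots,x_{n-1},\cdot)$ and $f'=t(x_1',x_2,\dots,x_{n-1},\cdot)$ are conjugate, so they are members of one family, and $[f]^{-1}[f']\in V$. By Lemma~\ref{lem:cl}(2), $x_n\notin\cl(x_1,x_1',x_2,\dots,x_{n-1})$. If $[f]=[f']$, then Lemma~\ref{lem:cl}(1) gives $f(x_n)=f'(x_n)$. This contradicts the injectivity of $t(\cdot,x_2,\dots,x_n)$.
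\end{proof}

\begin{proposition}\label{prop:group}
Suppose that $V\neq\{1\}$. There is a function $\delta\colon\Omega^2\to V$ such that $\delta(x,y)=[f]$ whenever $f$ is a member of a unital family and $f(x)=y$. Moreover:
\begin{enumerate}
\item $\delta(y,w)\,\delta(x,y)=\delta(x,w)$, and $\delta(x,y)=1$ if and only if $x=y$;
\item the relation $E(x,y,x',y')$ given by $\delta(x,y)=\delta(x',y')$ is pp-definable without parameters;
\item $V$ is abelian.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a unital family $s$ that has a member with a non-identity germ. Some member of $s$ moves a point, and some member fixes a point. By 2-transitivity, every pair $(x,y)$ lies on the graph of a member of $s$.

To see that $\delta$ is well defined, let $f$ and $g$ be members of unital families $r$ and $r'$, with $f(x)=g(x)=y$. By transitivity, $r$ has a member $e$ with identity germ that fixes $x$, and $r'$ has a member $e'$ with identity germ that fixes $y$. The maps $e'\circ f$ and $g\circ e$ are members of $r'\circ r$, and both send $x$ to $y$. By Lemma~\ref{lem:tc}, $[f]=[g]$.

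(1) The first identity follows by composing members of $s$, and it implies $\delta(x,x)=1$. If $\delta(x,y)=1$ for one pair of distinct points, then by 2-transitivity this holds for all pairs. This is impossible, since $\delta$ is onto $V$.

(2) By Lemma~\ref{lem:tc}, the relation $E$ is defined by
\[\exists\bar z,\bar z',u,v\ \bigl(s(\bar z,x,y)\wedge s(\bar z',x',y')\wedge s(\bar z,u,v)\wedge s(\bar z',u,v)\bigr).\]

(3) For fixed $a,a'$, the formula $E(a,x,a',y)$ defines an injective partial function $x\mapsto y$, by (1). It sends $a$ to $a'$, and it is the identity if $a=a'$. Adding the condition that its domain has at least two elements, we obtain a unital family with parameters $(a,a')$. Therefore
\[\delta(a,x)=\delta(a',y)\ \text{ and }\ x\neq a\quad\Longrightarrow\quad\delta(a,a')=\delta(x,y),\]
since both pairs $(a,a')$ and $(x,y)$ lie on one member of this family.

Now let $f,g$ be members of unital families with $[f]\neq1$. Choose $a$ such that $x=f(a)$, $a'=g(a)$ and $y=f(a')$ are defined. Then $\delta(a,x)=[f]=\delta(a',y)$ and $x\neq a$, so $\delta(x,y)=\delta(a,a')=[g]$. Computing $\delta(a,y)$ once through $a'$ and once through $x$ gives $[f][g]=[g][f]$.
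\end{proof}

\subsection{Definability of Equations}\label{sec:eq}

Suppose for the moment that $V\neq\{1\}$, and write $V$ additively. Fix $o\in\Omega$ and identify $x\in\Omega$ with $\delta(o,x)$. By Proposition~\ref{prop:group}(1), this makes $\Omega$ a subset of $V$, with $\delta(x,y)=y-x$. We need two observations.
\begin{itemize}
\item[(A)] If $x,y,w\in\Omega$ and $w\notin\cl(x,y)$, then $w+y-x\in\Omega$.
\item[(B)] If $X\subseteq\Omega$ is infinite and definable, then $X-X=V$.
\end{itemize}
For (A), the formula $\exists w'\,E(x,y,w,w')$ holds for all $w$ in the domain of a member of a unital family that sends $x$ to $y$. So Lemma~\ref{lem:cl}(1) applies. For (B), let $v\in V$ be the germ of a member $f$ of a unital family, and take $x\in X\cap f^{-1}(X)$. Then $f(x)-x=v$.

\begin{lemma}\label{lem:scalars}
There is a small division ring $K$ of endomorphisms of $V$ with the following properties.
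\begin{enumerate}
\item For every definable partial function $h$ with infinite domain there is a unique $\lambda_h\in K$ with $h(y)-h(x)=\lambda_h(y-x)$ for all $x,y$ in the domain. Conjugate functions have the same $\lambda_h$.
\item For each $\lambda\in K$, the relation $y'-x'=\lambda(y-x)$ on $\Omega$ is pp-definable without parameters.
\item Every $\alpha\in\Aut(\Omega)$ extends to $V$ in the form $v\mapsto\alpha_0(v)+d$, with $\alpha_0$ a $K$-linear bijection. The maps $\alpha_0$ act transitively on $V\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h$ is constant, put $\lambda_h=0$. Otherwise $h$ is a map, and we let $\lambda_h$ be the automorphism of $V$ given by conjugation with $[h]$. If a member $f$ of a unital family sends $x$ to $y$, then $h\circ f\circ h^{-1}$ is a member of a unital family that sends $h(x)$ to $h(y)$. This gives the identity in (1), and uniqueness follows from (B). Since $V$ is abelian and the germs of the members of a family lie in one coset of $V$, all members of a family have the same $\lambda_h$. This completes (1), and it shows that the set $K$ of all $\lambda_h$ is small.

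The non-zero elements of $K$ form a group under composition. We show that $K$ is closed under subtraction. Let $g,h$ be definable over a finite set $A$, with infinite domains. Choose $x_0\notin\cl(A)$ and $w\notin\cl(A,x_0)$. The partial function $k(x)=w+g(x)-h(x)$, defined where this value exists and lies in $\Omega$, is definable over $A\cup\{w\}$ by means of $E$. By (A) it is defined at $x_0$, and $x_0\notin\cl(A,w)$ by Lemma~\ref{lem:cl}(2). So its domain is infinite. By (B), $\lambda_k=\lambda_g-\lambda_h$. Thus $K$ is a division ring.

(2) For $\lambda=0$ the relation is $x'=y'$. Otherwise, take a family $s$ whose members $h$ have $\lambda_h=\lambda$. By (B), the relation is defined by
\[\exists\bar z,u,v,u',v'\ \bigl(s(\bar z,u,u')\wedge s(\bar z,v,v')\wedge E(x,y,u,v)\wedge E(x',y',u',v')\bigr).\]

(3) The automorphism $\alpha$ acts on germs by conjugation, and so induces an automorphism $\alpha_0$ of $V$ with $\alpha(y)-\alpha(x)=\alpha_0(y-x)$. Put $d=\alpha(o)$. Since $\alpha h\alpha^{-1}$ has the same scalar as $h$, the map $\alpha_0$ commutes with $K$. Transitivity follows from the 2-transitivity of $\Aut(\Omega)$.
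\end{proof}

We now drop the assumption $V\neq\{1\}$ and identify the geometry.

\begin{proposition}\label{prop:geom}
The set $\Omega$ carries a geometry with a small number of equations in any given finite set of variables, all of them pp-definable without parameters. Two finite tuples that satisfy the same equations are conjugate.
\end{proposition}

\begin{proof}
We first find a geometry whose basic relations are pp-definable and which has the following property:
\begin{itemize}
\item[(C)] if $\bar x$ is independent and $y\in\cl(\bar x)$, then $(\bar x,y)$ satisfies an equation of the geometry that is solved for $y$.
\end{itemize}
If all tuples of distinct elements are independent, then the pure set will do. Otherwise $V\neq\{1\}$ by Lemma~\ref{lem:nontriv}, and Lemma~\ref{lem:scalars} applies.

Let $\bar x=(x_1,\dots,x_n)$ be independent, and let $y=t(\bar x)$ as in Lemma~\ref{lem:cl}(4). Since all independent $n$-tuples are conjugate, $t$ is defined on all of them. Fixing all entries but the $i$-th of an independent tuple gives a partial function with infinite domain. Its scalar $\lambda_i$ does not depend on the tuple, by Lemma~\ref{lem:scalars}(1).

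Any two independent $n$-tuples can be joined by a sequence of independent tuples in which one entry changes at a time: pass through a third tuple whose entries are chosen successively outside the closure of everything chosen before. Hence there is $c\in V$ with
\begin{equation}\label{eq:t}
t(\bar x)=\sum_i\lambda_ix_i+c\qquad\text{for all independent }\bar x.
\end{equation}
Put $\lambda=\sum_i\lambda_i$. Applying an automorphism $v\mapsto\alpha_0(v)+d$ to~\eqref{eq:t} gives
\begin{equation}\label{eq:c}
c=\alpha_0(c)+(1-\lambda)d.
\end{equation}
If $\lambda=1$, then $c$ is fixed by every $\alpha_0$, and so $c=0$ by Lemma~\ref{lem:scalars}(3). If $\lambda\neq1$, then~\eqref{eq:c} says that the point $(1-\lambda)^{-1}c$ is fixed by all of $\Aut(\Omega)$.

\emph{Case 1: $\Aut(\Omega)$ fixes no point of $V$.} Then always $\lambda=1$ and $c=0$, so (C) holds for affine equations. The basic relations are pp-definable by Lemma~\ref{lem:scalars}(2). It remains to show that $\Omega=V$.

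Let $v\in V$, and choose $w\in\Omega$ with $w\neq v$. By (B), $v-w=y_0-x_0$ for some $x_0,y_0\in\Omega$. Choose $u\in\Omega$ outside the small set $\cl(x_0,y_0)\cup(w+K(v-w))$. By (A), the point $y=u+v-w$ lies in $\Omega$. It differs from $u$, so $(u,y)$ is independent. If $w\in\cl(u,y)$, then (C) gives $w=u+\mu(y-u)=u+\mu(v-w)$ for some $\mu\in K$, against the choice of $u$. So $w\notin\cl(u,y)$, and (A) gives $v=w+y-u\in\Omega$. Thus $\Omega$ is an affine space over $K$.

\emph{Case 2: $\Aut(\Omega)$ fixes a point of $V$.} Move the origin to this point. Then all automorphisms are linear, so~\eqref{eq:c} gives $c=0$ for every $t$. As $\Omega$ is an infinite orbit, Lemma~\ref{lem:scalars}(3) gives $\Omega=V\setminus\{0\}$. If there were $\mu\in K\setminus\{0,1\}$, then by 2-transitivity every pair of distinct points would have the form $(x,\mu x)$, which is absurd. So $K=\mathbb F_2$, the set $\Omega$ is a binary projective space, and (C) holds.

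For distinct $x,y\in\Omega$, the point $x+y$ is fixed by every automorphism that fixes $x$ and $y$. By Lemma~\ref{lem:cl}(1) it lies in $\cl(x,y)$, say $x+y=t(x,y)$. By 2-transitivity, the formula $x\neq y\wedge t(x,y)=z$ defines the basic relation $x+y=z$.

Finally, suppose that $\bar a$ and $\bar b$ satisfy the same equations. Let $\bar a_I$ be a maximal independent subtuple of $\bar a$. Then $\bar b_I$ is independent. Otherwise, by (C), one of its entries would be given by an equation in terms of earlier ones. This pp-definable equation would also hold for $\bar a_I$, contradicting its independence. So some automorphism sends $\bar a_I$ to $\bar b_I$. By (C), every other entry of $\bar a$ is determined by an equation over $\bar a_I$. Hence this automorphism sends $\bar a$ to $\bar b$.
\end{proof}

\subsection{Classification Result}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an infinite stable structure with few binary relations; for instance, let $\Gamma$ be infinite and stable with a 2-transitive automorphism group. Then one of the following holds:
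\begin{enumerate}
\item every non-empty relation of $\Gamma$ contains all constant tuples;
\item $S_D$ is pp-definable in $\Gamma$;
\item every universal domain for $\Gamma$ is a weak Horn structure over a pure set, an affine space over a division ring, or a binary projective space. In particular, $\Gamma$ satisfies the same pp-sentences as such a structure.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (1) and (2) fail. By Lemma~\ref{lem:neq}, the relation $\neq$ is pp-definable, so Proposition~\ref{prop:geom} provides a geometry on $\Omega$. Let $R$ be a relation of $\Omega$, and let $\bar a\notin R$ be a tuple of the same arity. We have to find a Horn clause that holds on $R$ and fails at $\bar a$.

By linear algebra, there is a finite conjunction $\Sigma$ of equations true of $\bar a$ that implies all equations true of $\bar a$. If no tuple of $R$ satisfies $\Sigma$, take the clause $\Sigma\to\bot$. If some equation $\varepsilon$ is false of $\bar a$ and holds for all tuples of $R$ that satisfy $\Sigma$, take $\Sigma\to\varepsilon$.

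Suppose that neither applies. Consider the formulas $R(\bar x)$ and $\Sigma(\bar x)$, together with the test formulas $\chi_\varepsilon(\bar x,w_\varepsilon,w_\varepsilon')$ for all equations $\varepsilon$ that are false of $\bar a$. This small set is satisfiable, and it remains so when we add any one disequality $w_\varepsilon\neq w'_\varepsilon$. By Lemma~\ref{lem:indep} we can add them all. This gives a tuple $\bar b\in R$ that satisfies exactly the same equations as $\bar a$. By Proposition~\ref{prop:geom}, $\bar a$ is conjugate to $\bar b$, contradicting $\bar a\notin R$.
\end{proof}

Under a definability assumption, the geometry lives on $\Gamma$ itself and we obtain the sharp alternative of~\cite[Theorem 5.5]{BJO}. By quantifier elimination, the assumption holds for all first-order expansions of $(\mathbb Q;x-y+z)$.

\begin{theorem}\label{thm:full}
Let $\Gamma$ be an infinite stable structure with few binary relations. Suppose that every first-order definable relation has an existential positive definition in $(\Gamma,\neq)$. Then one of the following holds:
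\begin{enumerate}
\item every non-empty relation of $\Gamma$ contains all constant tuples;
\item every first-order definable relation of $\Gamma$ is pp-definable;
\item $\Gamma$ is a Horn structure over a pure set, an affine space over a division ring, or a binary projective space.
\end{enumerate}
For a finite signature, $\CSP(\Gamma)$ is therefore in P, or NP-hard, or polynomial-time Turing equivalent to $\Imp(K,F)$ for a finite subset $F$ of a division ring $K$.
\end{theorem}

\begin{proof}
Suppose that (1) fails. Then $\neq$ is pp-definable, and every first-order definable relation is a finite union of pp-definable ones.

Assume that $S_D$ is pp-definable. The union of non-empty relations $R_1,R_2$ of the same arity is defined by
\[\exists\bar y,\bar z\ \bigl(R_1(\bar y)\wedge R_2(\bar z)\wedge(\bar x=\bar y\vee\bar x=\bar z)\bigr),\]
and the last conjunct is pp-definable by Theorem~\ref{thm:SD}. So (2) holds.

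Assume that $S_D$ is not pp-definable. Let $\Omega$ be a $\kappa$-saturated and strongly $\kappa$-homogeneous elementary extension of $\Gamma$. Since every formula is equivalent to an existential positive one, $\Omega$ satisfies (U1)--(U4). By Theorem~\ref{thm:main} it is a weak Horn structure. Each of its relations is a small intersection of sets defined by Horn clauses, and these sets are first-order definable. By saturation, finitely many clauses suffice.

The operations $x-y+z$ and $x+\lambda(y-x)$ in the affine case, and $x+y$ for $x\neq y$ in the projective case, are definable without parameters. So the elementary substructure $\Gamma$ is closed under them. Hence $D$ is a geometry of the same kind, and (3) holds.

The last statement follows from Theorem~\ref{thm:SD} and Proposition~\ref{prop:tract}.
\end{proof}

Our complexity dichotomy needs no definability assumption.

\begin{corollary}\label{cor:dich}
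Let $\Gamma$ be an infinite stable structure with a finite signature. If $\Aut(\Gamma)$ is 2-transitive and has finitely many orbits on $D^3$, then $\CSP(\Gamma)$ is in P or NP-hard. In particular, this holds if $\Aut(\Gamma)$ is 3-transitive.
\end{corollary}

\begin{proof}
In case (1) of Theorem~\ref{thm:main}, an instance is satisfiable unless it uses an empty relation. In case (2), the problem is NP-hard by Theorem~\ref{thm:SD}.

Consider case (3). There are only finitely many pp-definable ternary relations in $\Gamma$, and hence in $\Omega$. If $\Omega$ is an affine space over $K$, then the relations $z=x+\lambda(y-x)$, for $\lambda\in K$, are pp-definable and pairwise distinct. So $K$ is finite, and hence a field. For each of the three geometries there are now only finitely many equations in a given finite set of variables. Thus $\Omega$ is a Horn structure, and $\CSP(\Gamma)=\CSP(\Omega)$ is in P by Proposition~\ref{prop:tract}.
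\end{proof}

\begin{corollary}
Let $n\geq1$, and let $\Gamma$ consist of finitely many constructible relations on $\mathbb P^n(\mathbb C)$ that are invariant under $\mathrm{PGL}_{n+1}(\mathbb C)$. Then $\CSP(\Gamma)$ is in P or NP-hard.
\end{corollary}

\begin{proof}
The structure $\Gamma$ is interpretable in the complex field, so it is stable. The group $\mathrm{PGL}_{n+1}(\mathbb C)$ is 2-transitive, and it has at most two orbits on triples of distinct points.
\end{proof}

\section{Templates without a Complexity Dichotomy}\label{sec:limits}

We show that neither stability nor the assumption on triples can be removed from Corollary~\ref{cor:dich}. Both examples use the following Baire category version of the familiar diagonalisation (compare~\cite{BG}).

\begin{lemma}\label{lem:baire}
Let $I$ be a countably infinite set, and let $(\Gamma_A)_{A\subseteq I}$ be structures with a common finite signature. Suppose that
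\begin{enumerate}
\item $\CSP(\Gamma_A)$ is in P for finite $A$;
\item for each instance there is a finite $I_0\subseteq I$ such that its truth in $\Gamma_A$ depends only on $A\cap I_0$;
\item different sets $A$ give different problems $\CSP(\Gamma_A)$.
\end{enumerate}
If $\mathrm P\neq\mathrm{NP}$, then some $\CSP(\Gamma_A)$ is undecidable and not NP-hard, even under polynomial-time Turing reductions.
\end{lemma}

\begin{proof}
Fix a polynomial-time oracle machine. Consider the set of those $A$ for which it decides SAT with oracle $\CSP(\Gamma_A)$. By (2), this set is closed in the Cantor space $2^I$. By (1), it contains no finite $A$, so it is nowhere dense. There are countably many machines, and by (3) only countably many $A$ give a decidable problem. The Baire category theorem finishes the proof.
\end{proof}

For the first example we need a special case of~\cite[Theorem 2.9]{CL}. Let $A\subseteq\mathbb C$, and equip $A$ with the traces of all sets that are first-order definable with parameters in the complex field. If this induced structure is stable, then so is $(\mathbb C;+,\cdot,A)$.

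\begin{theorem}\label{thm:nodich}
If $\mathrm P\neq\mathrm{NP}$, then there is a stable structure with a finite signature and a 2-transitive automorphism group whose CSP is neither in P nor NP-hard.
\end{theorem}

\begin{proof}
Let $a_n=2^{n!}$ and $I=\{a_n\mid n\geq1\}$. For $A\subseteq I$, let $\Gamma_A$ have domain $\mathbb C$ and the two relations $x-y+z=w$ and
\[N_A=\{(x,y,z)\mid x\neq y\text{ and }z-x\neq a(y-x)\text{ for all }a\in A\}.\]
All maps $x\mapsto bx+c$ with $b\neq0$ are automorphisms, so $\Aut(\Gamma_A)$ is 2-transitive.

For stability, it suffices to show that every induced relation on $A$ is definable with parameters in $(A;=)$. By quantifier elimination, we need only consider the zero set in $A^k$ of a polynomial $p$. Expanding the coefficients of $p$ in a basis over $\mathbb Q$, we may assume that they are rational, and that $p\neq0$.

Let $u_1<\dots<u_k$ be elements of $A$ with $u_1\geq a_m$, where $m$ exceeds the degree of $p$. Then $u_{j+1}\geq u_j^{m+1}$ for all $j$. So, for any assignment of these numbers to the variables, the values of two distinct monomials of $p$ differ by a factor of at least $a_m$. If $m$ is large enough, the largest monomial dominates and $p$ does not vanish. Hence the zero set is contained in finitely many sets of the form $x_i=x_j$ or $x_i=a$. On each of them it is the zero set of a polynomial in fewer variables, and we conclude by induction on $k$. So $\Gamma_A$ is stable.

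Given an instance, let $L$ be the complex solution space of its linear constraints. A constraint $N_A(x,y,z)$ removes from $L$ the countably many subspaces given by $x=y$ and by $z-x=a(y-x)$ for $a\in A$. A finite-dimensional complex vector space is not a countable union of proper subspaces. So the instance is satisfiable if and only if none of these equations holds on all of $L$.

If $x=y$ does not hold on $L$, then $z-x=a(y-x)$ holds on $L$ for at most one number $a$, and Gaussian elimination finds it. This gives conditions (1) and (2) of Lemma~\ref{lem:baire}. Condition (3) holds because, for each integer $a$, the equation $z-x=a(y-x)$ is pp-definable from $x-y+z=w$.
\end{proof}

The relation $N_A$ is an infinite conjunction of Horn clauses. So the failure of the dichotomy comes from the difference between weak Horn structures and Horn structures. The second example is a ternary variant of the Henson digraphs used in~\cite{BG}.

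\begin{proposition}
If $\mathrm P\neq\mathrm{NP}$, then there is an $\omega$-categorical structure with a finite signature and a 2-transitive automorphism group whose CSP is neither in P nor NP-hard.
\end{proposition}

\begin{proof}
For $n\geq4$, let $F_n$ have domain $\mathbb Z/n\mathbb Z$ and two ternary relations: the set of all triples of distinct elements, and the set of all triples $(i,i+1,i+2)$. For $A\subseteq\{4,5,\dots\}$, let $\mathcal K_A$ be the class of finite structures whose relations contain only triples of distinct elements and which admit no homomorphism from $F_n$ for $n\in A$.

Any two elements of $F_n$ lie in a common triple. So homomorphisms from $F_n$ to structures without repeated entries are injective, and $\mathcal K_A$ is closed under free amalgamation. Its Fra\"iss\'e limit $\Gamma_A$ is $\omega$-categorical. It is 2-transitive, since $\mathcal K_A$ has only one two-element structure. A finite structure maps homomorphically to $\Gamma_A$ if and only if it lies in $\mathcal K_A$. This gives conditions (1) and (2) of Lemma~\ref{lem:baire}. Condition (3) holds because $F_n$ maps to $F_m$ only if $n=m$.
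\end{proof}

\section{Concluding Remarks}\label{sec:concl}

For stable 2-transitive templates, the affine example of~\cite{BJO} turns out to be almost the general case: apart from pure sets and binary projective spaces, only the division ring can change. Several questions remain.

Theorem~\ref{thm:full} reduces a complexity question to linear algebra but does not settle it. Is there a division ring $K$ with a finite subset $F$ such that $\Imp(K,F)$ is neither in P nor NP-hard? A related question is whether the template in Theorem~\ref{thm:nodich} can be chosen strongly minimal.

Stability was used only to find a minimal set. The phylogeny templates of~\cite{BJP} are 2-transitive and include unstable examples whose tractability rests on the structure of trees. It would be interesting to know the list of geometries for 2-transitive templates without the independence property. This class contains all languages definable in elementary Euclidean geometry.

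Finally, our proof uses the assumption on binary relations throughout, and so it does not cover the linear half of~\cite{BJO}. Is there a similar description of the stable templates with $\neq$ whose CSP is not NP-hard, when no transitivity is assumed?

\end{document}
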